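\documentclass[final,1p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\begin{frontmatter}

\title{Missing boundary flux and a sharp stretched-exponential cost in kernel-regime VPINN training for one-dimensional coupled convection-diffusion-reaction systems}
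\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider variational physics-informed neural networks (VPINNs) for coupled systems with convective and diffusive components. Kouma and Bomisso found a condition number of order $\Pe^2$, where $\Pe$ is the Péclet number, and two remedies that keep it bounded at a fixed frequency. We ask how far these remedies can reduce the cost of an accurate solution. We work on an interval, with infinitely wide $\tanh$ networks of any fixed depth in the tangent kernel regime, boundary values imposed by a lifting, and uniform cubic B-splines as test functions. Suppose that a convective equation has a source of order $\Pe$ with nonzero mean, and that the number of test functions exceeds a constant times $\Pe$. We prove that a small fixed $L^2$ error then costs $\exp(\Theta((\Pe\log\Pe)^{2/5}))$ gradient steps. The lower bound holds for all stable group-wise step sizes, and for all component weights that leave this equation a fixed share of the initial loss. The selective weighting attains it. If instead the convective sources have zero mean, as they do for manufactured solutions independent of $\Pe$, this weighting needs only a bounded number of steps. We also identify what is learned before the barrier. The weighted network solves the problem with the mean of the source deleted. Without weighting, the cross coupling block, which is screened out of the limit spectrum, drives the diffusive components to a spurious profile of size $\Pe$, unless it annihilates that mean.
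\end{abstract}

\begin{keyword}
physics-informed neural networks \sep neural tangent kernel \sep dominant convection \sep lower bounds \sep Markov inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}

A variational physics-informed neural network is trained by gradient descent on the squares of finitely many weak residuals \cite{kharazmi}. Strong convection makes this descent slow. The slowdown is usually measured by the condition number of a Gram matrix built from the neural tangent kernel \cite{jacot,wang}.

Earlier work falls into two groups. The first is spectral. De Ryck et al.\ \cite{deryck} relate training speed to operator conditioning, and find a condition number quadratic in the advection speed for a Fourier model. The closest work is that of Kouma and Bomisso \cite{kb}, on coupled systems in which only part of the unknowns is convected. They prove that the condition number is of order $\Pe^2$, at a fixed frequency or, under a rank condition, for a fixed test space. In their frequency model, the cross coupling blocks are screened out of the slow spectrum, and two remedies keep the condition number bounded. One is a selective weighting of the equations, the other a group-wise rescaling of the step size. These theorems concern residuals.

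The second group concerns boundary layers. Residual minimization with a strongly imposed outflow value can be globally wrong while the layer is unresolved \cite{cdw}. Spurious limits of residual minimization for inviscid problems are identified in \cite{eto}. Failures of neural solvers at small diffusion are documented in \cite{beguinet,nayak}. Yu and Oseledets \cite{yu} compare the smallest kernel eigenvalues before and after a stretching of the layer. We know of no result that determines how long the failure lasts as a function of $\Pe$.

This article asks how far the remedies of \cite{kb} can go when the goal is a small error in the solution. There are three questions.
\begin{enumerate}[label=\textup{(Q\arabic*)},leftmargin=3em]
\item Which obstruction remains once the equations are balanced?
\item How many steps does it cost, and can weights or step sizes avoid it?
\item What do the remedies compute in the meantime?
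\end{enumerate}

We use the one-dimensional steady setting of \cite{kb}, with $\tanh$ networks of fixed depth in the tangent kernel regime, the lifting $x(1-x)$, and $N$ uniform cubic B-splines per component. The convection strength $b$ is a constant multiple of $\Pe$. The convective sources are $bF+O(1)$, and $\bar F$ is the mean of $F$. We obtain the following answers.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
\item The mean $\bar F$ must leave the domain as a diffusive boundary flux. A function with a bounded scaled residual carries almost no such flux, unless its kernel norm exceeds $\exp(c(\nu\log\nu)^{2/5})$, where $\nu=\min(b,N)$ (Corollary~\ref{cor:flux}).
\item Let $\bar F\ne0$ and let $N$ exceed a constant times $b$. The number $j$ of steps needed for a small fixed error, in $L^2$ or in $L^\infty$, satisfies
\[
\log j\asymp(\Pe\log\Pe)^{2/5}.
\]
The lower bound allows all stable group-wise step sizes, even adaptive ones, and all fixed weights under which an equation with $\bar F_i\neq0$ keeps a fixed share of the initial loss (Theorem~\ref{thm:lower}). The selective weighting attains it (Theorem~\ref{thm:upper}). On coarser meshes, with $N$ only above a constant, a small $L^\infty$ error still requires $\log j\ge c\,\Pe^{2/5}$.
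\item For large $b$ and $N$, the iterates reach an explicit plateau after a transient and stay there until the barrier (Theorem~\ref{thm:plateau}). With the selective weighting, they solve the problem with $F-\bar F$ in place of $F$. With the raw loss or the group-wise rescaling, the diffusive components have size $\Pe$ whenever the cross block does not annihilate $\bar F$, although the exact solution is bounded.
\end{enumerate}

The $L^2$ lower bound is not an approximation barrier. Functions whose kernel norm is bounded in $\Pe$ approximate the solution to any fixed $L^2$ tolerance. Nor does it follow from the poor conditioning of a fine test space. With the same weighted Gram matrix, the number of steps is bounded when $\bar F=0$ (Corollary~\ref{cor:dich}). The manufactured solutions used in \cite{kb} belong to this exceptional class. Our results are consistent with the theorems of \cite{kb} and limit their extension from residuals to solutions. They are asymptotic, and we report no computations.

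Section~\ref{sec:frame} describes the system, the network and the descent. Questions (Q1), (Q2) and (Q3) are then treated in Sections~\ref{sec:mech}, \ref{sec:cost} and \ref{sec:rem}.

\section{Framework}\label{sec:frame}

\subsection{Notation}

Functions are defined on $[0,1]$, and integrals without limits are taken over this interval. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for the Lebesgue norms, and $\norm{\cdot}_I$ for the maximum norm on an interval $I$. We set
\begin{gather*}
X=\{z\in\cC^2[0,1]:z(0)=z(1)=0\},\qquad
\norm{\rho}_*=\sup_{x}\Bigl|\int_0^x\rho\,\Bigr|\le\norm{\rho}_2,\\
\nu=\min(b,N),\qquad \cE_c(t)=\exp\bigl(c\,(t\log t)^{2/5}\bigr).
\end{gather*}
The positive constants $K$ and $c$ may change from line to line. They may depend on the system, the data and the architecture. They never depend on $b$, $N$, the step number, the weights or the step sizes.

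\subsection{The coupled system}

The indices $1,\dots,n$ are split into nonempty sets $C$ (convective) and $D$ (diffusive), and $P$ is the coordinate projector onto $C$. The matrix $E$ is diagonal with entries $\varepsilon_i>0$, and $H$ is symmetric positive semidefinite. We denote by $u^*\in X^n$ the solution of
\begin{equation}\label{eq:sys}
\cL u:=bPu'+Su=f,\qquad Su=-Eu''+Hu,\qquad f=bF+f^0 .
\end{equation}
The data $F=PF\in\cC^1[0,1]^n$ and $f^0\in\cC^0[0,1]^n$ do not depend on $b$. In this scaling the convective components are of order one. We put $\bar F=\int F$ and $\delta_i=\varepsilon_i/b$. The inverse $S_{DD}^{-1}$ is taken with zero boundary values.

The scalar estimate behind the next lemma is classical; see \cite{linss}.

\begin{lemma}[\textbf{Uniform stability}]\label{lem:stab}
For large $b$ and all $z\in X^n$,
\[
\norm{z_C}_\infty\le\frac Kb\bigl(\norm{(\cL z)_C}_*+\norm{z}_\infty\bigr),\qquad
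\norm{z}_\infty\le K\norm{W_b\cL z}_*,
\]
where $W_b=b^{-1}P+(I-P)$.
\end{lemma}

\begin{proof}
Let $i\in C$ and $\rho=z_i'-\delta_iz_i''$. Since $z_i(1)=0$, there is a constant $\kappa$ such that
\[
z_i(x)=\int_x^1\delta_i^{-1}\ee^{(x-t)/\delta_i}\Bigl(\kappa+\int_0^t\rho\Bigr)dt .
\]
The condition $z_i(0)=0$ forces $|\kappa|\le\norm{\rho}_*$. Thus $\norm{z_i}_\infty\le2\norm{\rho}_*$, which gives the first bound. Testing the rows $D$ with $z_D$ gives
$\norm{z_D}_\infty\le\norm{z_D'}_2\le K(\norm{(\cL z)_D}_*+\norm{z_C}_\infty)$.
We combine the two bounds and absorb the term $Kb^{-1}\norm{z}_\infty$.
\end{proof}

Define $u^\natural\in X^n$ and the layer function $\ell_\delta\in X$ by
\[
u^\natural_C(x)=\int_0^x(F-\bar F)_C,\qquad (Su^\natural)_D=f^0_D,\qquad
\ell_\delta(x)=x-\frac{\ee^{(x-1)/\delta}-\ee^{-1/\delta}}{1-\ee^{-1/\delta}} .
\]
Then $\ell_\delta'-\delta\ell_\delta''=1$ and $\norm{\ell_\delta-x}_2\le\sqrt\delta$. Set
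\begin{equation}\label{eq:uhat}
\hat u_i=u_i^\natural+\bar F_i\,\ell_{\delta_i}\quad(i\in C),\qquad
\hat u_D=u_D^\natural-S_{DD}^{-1}\bigl(x\,H_{DC}\bar F_C\bigr).
\end{equation}
The rows $C$ of $\cL\hat u-f$ are bounded, and its rows $D$ equal $\sum_{i\in C}H_{Di}\bar F_i(\ell_{\delta_i}-x)$. With Lemma~\ref{lem:stab}, this gives
\begin{equation}\label{eq:asym}
\norm{W_b(\cL\hat u-f)}_2+\norm{u^*-\hat u}_\infty\le Kb^{-1/2}.
\end{equation}
In particular $u^*$ is bounded, and $u^*_C\to\int_0^xF_C$ in $L^2$ as $b\to\infty$.

\subsection{Test functions and network}

Let $B$ be the centered cubic B-spline, with support $[-2,2]$ and integral one. For $1\le l\le N$, set
\[
h=\frac1{N+5},\quad x_l=(l+2)h,\quad v_l(x)=h^{-1/2}B\Bigl(\frac{x-x_l}h\Bigr),\quad (T\rho)_l=\int\rho\,v_l .
\]
The map $T$ acts componentwise on vectors. It satisfies
\begin{align}
|T\rho|&\le\norm{\rho}_2,\label{eq:T1}\\
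\Bigl|T\phi\cdot T\rho-\int\phi\cdot\rho\Bigr|&\le Kh\norm{\phi}_{\cC^1}\norm{\rho}_\infty,\label{eq:T2}\\
\norm{\rho}_*&\le|T\rho|+Kh\norm{\rho}_\infty.\label{eq:T3}
\end{align}
Indeed, the functions $h^{1/2}v_l$ are nonnegative with integral $h$. Their sum is at most one, with equality on $[4h,1-4h]$. The Cauchy--Schwarz inequality gives \eqref{eq:T1}. The function $T^*T\phi$ is bounded by $\norm{\phi}_\infty$ and lies within $4h\norm{\phi'}_\infty$ of $\phi$ on $[4h,1-4h]$, which gives \eqref{eq:T2}. The sum $h^{1/2}\sum_{x_l\le x}v_l$ equals the indicator of $[0,x]$ outside a set of length $Kh$, which gives \eqref{eq:T3}.

The network is that of \cite[Section~2.3]{kb}. It has $L\ge1$ hidden layers, the activation $\sigma=\tanh$, the tangent kernel parameterization and standard Gaussian initial parameters. Its output is multiplied by $g(x)=x(1-x)$. Let $\Sigma_1(x,y)=1+xy$, let $Y_l$ be a centered Gaussian process with covariance $\Sigma_l$, and set
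\[
\Sigma_{l+1}(x,y)=1+\mathbb E\,\sigma(Y_l(x))\sigma(Y_l(y)),\qquad
\dot\Sigma_l(x,y)=\mathbb E\,\sigma'(Y_l(x))\sigma'(Y_l(y)).
\]
For a shared trunk and for disjoint subnetworks alike, the tangent kernel at infinite width is $\Theta I_n$, where \cite{jacot}
\begin{equation}\label{eq:ntk}
\Theta(x,y)=g(x)g(y)\sum_{l=1}^{L+1}\Sigma_l(x,y)\prod_{l'=l}^{L}\dot\Sigma_{l'}(x,y).
\end{equation}
We denote by $\cH$ the reproducing kernel Hilbert space of $\Theta$.

\subsection{Descent in the tangent kernel regime}\label{ssec:descent}

As in \cite[Assumption~2.1]{kb}, the kernel is frozen during training. The output is then $u=u^0+\Phi\theta$. Here $u^0\in X^n$ is a fixed initial output, $\theta$ lies in a Hilbert space $\cP$, and $\Phi:\cP\to\cH^n$ is linear with $\Phi\Phi^*=I$. The \emph{groups} of parameters form a finite orthogonal decomposition $\cP=\bigoplus_s\cP_s$, independent of $b$ and $N$. Layers, heads and subnetworks are examples.

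The residual is $r=T(\cL u-f)$ and its Jacobian is $J=T\cL\Phi$. Let $W$ multiply equation $i$ by a weight $w_i>0$, and let $\cD_j$ multiply $\cP_s$ by a step size $d_{j,s}\ge0$. A \emph{stable descent} on the loss $\frac12|Wr|^2$ is an iteration
\begin{equation}\label{eq:gd}
\theta^0=0,\qquad\theta^{j+1}=\theta^j-\cD_jJ^*W^2r^j,\qquad
G_j:=WJ\cD_jJ^*W\preceq2I .
\end{equation}
Its outputs are denoted by $u^j$. Weights and step sizes may depend on $b$, $N$ and $f$. Step sizes may also depend on the past iterates.

Three \emph{reference schemes} use $\cD_j=\eta\cD$ with $\eta=1/\lambda_{\max}(WJ\cD J^*W)$.
\begin{itemize}
\item The \emph{raw} scheme has $W=b^{-1}I$ and $\cD=I$.
\item The \emph{weighted} scheme has $W=W_b$ and $\cD=I$.
\item The \emph{rescaled} scheme has two groups, which generate the components $C$ and $D$ respectively. It has $W=b^{-1}I$, and $\cD$ equals $1$ on the first group and $b^2$ on the second.
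\end{itemize}
A scalar factor in $W$ or $\cD$ does not change the iterates. These are therefore the schemes of Propositions~5.1, 5.2 and 5.4(i) of \cite{kb}, with the reference frequency set to one. Another fixed value changes only constants.

In the proofs we take $u^0=0$. This amounts to replacing $u$, $F$ and $f^0$ by $u-u^0$, $F-P(u^0)'$ and $f^0-Su^0$. The mean $\bar F$ is unchanged, and $u^*$ and $u^\natural$ are both shifted by $u^0$.

\section{The mechanism: a missing boundary flux}\label{sec:mech}

Integrating a convective row of \eqref{eq:sys} gives
\[
\delta_i\bigl((u_i^*)'(0)-(u_i^*)'(1)\bigr)=\bar F_i+O(b^{-1}).
\]
The transport term has dropped out because of the boundary values. The answer to (Q1) is that the network cannot supply the flux on the left-hand side.

\subsection{The sampling theorem}

We use two classical inequalities for a polynomial $q$ of degree at most $k$ on an interval $I$. The inequality of V.~Markov \cite{rivlin} implies
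\begin{equation}\label{eq:markov}
\norm{q^{(p)}}_I\le\frac1{p!}\Bigl(\frac{2k^2}{|I|}\Bigr)^p\norm{q}_I\qquad(p\ge0).
\end{equation}
If $I$ is cut into $m\ge k$ equal cells, the theorem of Coppersmith and Rivlin \cite{cr} gives, with an absolute constant $K$,
\begin{equation}\label{eq:cr}
\norm{q}_I\le K\ee^{Kk^2/m}\max\{|q(x)|:x\text{ is one of the }m+1\text{ nodes}\}.
\end{equation}
Their theorem also underlies the study of equispaced samples in \cite{ptk}. For an integer $k\ge1$ and $0<a\le1$, let
\[
\omega_{k,a}(z)=\sup_{I\subset[0,1],\ |I|=a}\ \min_{\deg q\le k}\norm{z-q}_{\cC^2(I)} .
\]

\begin{theorem}[\textbf{Sampling of residuals and slopes}]\label{thm:samp}
Let $\Lambda=k^2/a$ and assume $12kh\le a$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $z$ be a $\cC^2$ vector function and $\rho=A_0z+A_1z'+A_2z''$, with constant matrices of norm bounded by a fixed number. Then
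\[
\norm{\rho}_\infty\le K\Lambda^{1/2}\ee^{K\Lambda h}\bigl(|T\rho|+\omega_{k,a}(z)\bigr).
\]
\item Let $z$ be a scalar $\cC^2$ function and $0<\delta\le1$. Then
\[
\norm{z'}_\infty\le K\Lambda^{1/2}\ee^{K\Lambda(h+\delta)}\bigl(|T(z'-\delta z'')|+\omega_{k,a}(z)\bigr).
\]
\end{enumerate}
The constants in the exponents are absolute.
\end{theorem}

\begin{proof}
Fix an interval $I\subset[0,1]$ of length $a$. Let $T_I$ keep the entries of $T$ whose test function is supported in $I$, and let $I'$ be the convex hull of the corresponding nodes. Each point of $I$ is within $3h$ of $I'$, and $|I'|\ge a/2\ge kh$. We first show that every polynomial $q$ of degree at most $k$ satisfies
\begin{equation}\label{eq:poly}
\norm{q}_I\le K\Lambda^{1/2}\ee^{K\Lambda h}|T_Iq| .
\end{equation}

\emph{Step 1.} The polynomial $Q(x)=\int_{-2}^2B(t)q(x+ht)\,dt$ satisfies $(Tq)_l=h^{1/2}Q(x_l)$. If $\Lambda h\ge1/16$, then $h^{-1/2}\le4\Lambda^{1/2}$, and \eqref{eq:cr} gives
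\[
\norm{Q}_{I'}\le K\Lambda^{1/2}\ee^{K\Lambda h}|T_Iq| .
\]
If $\Lambda h<1/16$, then by \eqref{eq:markov} we have $|Q|\ge\frac12\norm{Q}_{I'}$ on a subinterval of $I'$ of length $1/(8\Lambda)$. It contains at least $1/(16\Lambda h)$ nodes. Hence $\norm{Q}_{I'}\le8\Lambda^{1/2}|T_Iq|$, and the same bound holds.

\emph{Step 2.} On polynomials, $Q=\widehat B(h\partial)q$ with $\widehat B(\zeta)=\bigl(\sinh(\zeta/2)/(\zeta/2)\bigr)^4$. For $|t|\le3$, the function $\ee^{t\zeta}/\widehat B(\zeta)$ is holomorphic and uniformly bounded on the closed unit disc. Its Taylor coefficients $\alpha_p(t)$ are therefore uniformly bounded. For $x\in I'$, inequality \eqref{eq:markov} gives
\[
|q(x+th)|=\Bigl|\sum_p\alpha_p(t)h^pQ^{(p)}(x)\Bigr|\le K\ee^{4\Lambda h}\norm{Q}_{I'} .
\]
This proves \eqref{eq:poly}.

\emph{Step 3.} Let $\tilde z$ be a best polynomial approximation of $z$ in $\cC^2(I)$. For (i), the polynomial $q=A_0\tilde z+A_1\tilde z'+A_2\tilde z''$ satisfies $\norm{\rho-q}_I\le K\omega_{k,a}(z)$. By \eqref{eq:T1}, $|T_Iq|\le|T\rho|+K\omega_{k,a}(z)$, and we apply \eqref{eq:poly} to each component. For (ii), we do the same with $q=\tilde z'-\delta\tilde z''$. Since $\tilde z'=\sum_p\delta^pq^{(p)}$, inequality \eqref{eq:markov} gives $\norm{\tilde z'}_I\le\ee^{2\Lambda\delta}\norm{q}_I$. In both cases we finish by taking the supremum over $I$.
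\end{proof}

\subsection{Consequences for the network}

The next lemma is a counterpart of the known root-exponential decay of the Hermite coefficients of $\tanh$ \cite{psg}. Smoothness bounds are used to compare constrained networks with polynomials in \cite{attali}.

\begin{lemma}[\textbf{Gevrey regularity}]\label{lem:gev}
There is $R\ge1$ such that $\norm{v^{(p)}}_\infty\le R^{p+1}(p!)^{3/2}\norm{v}_{\cH}$ for all $v\in\cH$ and $p\ge0$. Moreover, for large $k$,
\begin{equation}\label{eq:omega}
\norm{v}_{\cH}\le\ee^k\quad\Longrightarrow\quad\omega_{k,a}(v)\le1\quad\text{for }a=(\ee^3R\sqrt k)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Call a kernel regular if it has a smooth Hilbert-valued feature map $\varphi$ with $\norm{\varphi^{(p)}(x)}\le R^{p+1}(p!)^{3/2}$ for some $R\ge1$. Direct sums and tensor products, with the Leibniz rule, show that sums and products of regular kernels are regular. The kernels $\Sigma_1$ and $g(x)g(y)$ are regular.

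Suppose that $\Sigma_l$ is regular. Expanding in the coordinates of its feature map gives a version $Y$ of $Y_l$ with paths in every Sobolev space. For $p\ge1$, the Gaussian variable $Y^{(p)}(x)$ has standard deviation at most $R^{2p}(p!)^{3/2}$. Let $\psi$ be $\sigma$ or $\sigma'$. It is bounded on a complex strip, so $|\psi^{(m)}|\le K^{m+1}m!$ on the real line. The formula of Faà di Bruno reads
\[
\partial^p\psi(Y)=p!\sum_{m=1}^p\frac{\psi^{(m)}(Y)}{m!}\sum_{\substack{p_1+\dots+p_m=p\\ p_t\ge1}}\ \prod_{t=1}^m\frac{Y^{(p_t)}}{p_t!}.
\]
By Hölder's inequality, the $L^2$ norm of a product of $m$ centered Gaussian variables is at most $(2^mm!)^{1/2}$ times the product of their standard deviations. Also $m!\prod_tp_t!\le p!$, and the double sum has $2^{p-1}$ terms. Hence $\partial^p\psi(Y(x))$ has $L^2$ norm at most $K^{p+1}(p!)^{3/2}$. Thus $\Sigma_{l+1}$ and $\dot\Sigma_l$ are regular. By induction $\Theta$ is regular, which is the first claim.

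For \eqref{eq:omega}, take the Taylor polynomial of degree $k$ at an end of $I$. Since $(k+1)!\le k^{k+1}$, its error in $\cC^2(I)$ is at most
\[
\frac{3\,a^{k-1}}{(k-1)!}\norm{v^{(k+1)}}_\infty\le3R^3k(k+1)^2\ee^{3-2k}\le1 .\qedhere
\]
\end{proof}

In \eqref{eq:omega} we have $\Lambda=\ee^3Rk^{5/2}$. This is the origin of the exponent $2/5$.

\begin{corollary}[\textbf{Missing flux}]\label{cor:flux}
There is $c_0>0$, depending only on $E$ and $L$, such that the following holds for large $\nu$. Let $z=v+z^0$, where $z^0$ is a fixed $\cC^2$ function.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the components of $v$ have norm at most $\cE_{c_0}(N)$ in $\cH$, and $\rho$ is as in Theorem~\ref{thm:samp}(i), then $h\norm{\rho}_\infty\le KN^{-1/3}(|T\rho|+1)$.
\item If $z$ is scalar, $\norm{v}_{\cH}\le\cE_{c_0}(\nu)$ and $i\in C$, then
\[
\delta_i\norm{z'}_\infty\le K\nu^{-1/3}\bigl(|T(z'-\delta_iz'')|+1\bigr).
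\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $t=N$ in (i) and $t=\nu$ in (ii). Take $k=\lceil c_0(t\log t)^{2/5}\rceil$ and $a$ as in \eqref{eq:omega}. Then $\omega_{k,a}(z)\le K$, $kh/a\to0$ and $\Lambda\le2\ee^3Rc_0^{5/2}\,t\log t$. We have $h\le1/t$, and $\delta_i\le\varepsilon_i/t$ in case (ii). For small $c_0$, the product of $\Lambda^{1/2}$ and the exponential in Theorem~\ref{thm:samp} is therefore at most $t^{2/3}$.
\end{proof}

It remains to bound the kernel norm along the descent.

\begin{lemma}[\textbf{Speed limit}]\label{lem:speed}
For large $\nu$, every stable descent with $u^0=0$ satisfies
\[
|Wr^j|\le|Wr^0|,\qquad\norm{u_i^j}_{\cH}\le Kj\,\frac{|Wr^0|}{b\,w_i}\quad(i\in C).
\]
For the reference schemes, $\norm{\cD^{-1/2}\theta^j}\le Kj$, and for every $\theta\in\cP$,
\begin{equation}\label{eq:comp}
|Wr^j|\le\norm{W(\cL\Phi\theta-f)}_2+Kj^{-1/2}\norm{\cD^{-1/2}\theta}.
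\end{equation}
\end{lemma}

\begin{proof}
The identity $Wr^{j+1}=(I-G_j)Wr^j$ gives the first bound. Suppose that the group $\cP_s$ acts on component $i$. Fix a unit vector $\theta\in\cP_s$ with $\varphi=(\Phi\theta)_i\ne0$. Since $\varphi\in X$, we have $\varphi'\ne0$, and \eqref{eq:T2} gives
\[
|(J\theta)_i|\ge b|T\varphi'|-K\ge cb .
\]
Stability means $\norm{WJ\cD_j^{1/2}}^2\le2$. It forces $d_{j,s}\le K(bw_i)^{-2}$. One step moves this group by at most $(2d_{j,s})^{1/2}|Wr^j|$. The other groups do not change $u_i$, so the second bound follows.

For a reference scheme, set $A=WJ\cD^{1/2}$, so that $\eta=\norm{A}^{-2}$. In each case $A$ is $T$ composed with a differential operator with bounded coefficients and with $\Phi$. Hence $\norm{A}\le K$ by Lemma~\ref{lem:gev}. The bound on the step sizes gives $\eta\le K$, and $|Wr^0|\le K$. Each step thus moves $\cD^{-1/2}\theta^j$ by at most $K$. Finally,
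\[
Wr^j=(I-\eta AA^*)^j\bigl(WT(\cL\Phi\theta-f)-A\cD^{-1/2}\theta\bigr),
\]
and \eqref{eq:comp} follows from \eqref{eq:T1} and from $(1-t)^j\sqrt t\le j^{-1/2}$ on $[0,1]$.
\end{proof}

\section{The cost: a stretched-exponential law}\label{sec:cost}

\subsection{The lower bound}

We turn to (Q2).

\begin{theorem}[\textbf{Training barrier}]\label{thm:lower}
Let $i\in C$ with $\bar F_i\ne0$, and let $K_0>0$. There are $c,\tau_0,\nu_0>0$ such that, for $\nu\ge\nu_0$, every stable descent with
\begin{equation}\label{eq:share}
|Wr^0|\le K_0\,b\,w_i
\end{equation}
satisfies
\begin{align}
\norm{u^j-u^*}_2&\ge\tau_0&&\text{for all }j\le\exp\bigl(c\,(\nu\log\nu)^{2/5}\bigr),\label{eq:low2}\\
\norm{u^j-u^*}_\infty&\ge|\bar F_i|/4&&\text{for all }j\le\exp\bigl(c\,b^{2/5}\bigr).\label{eq:lowinf}
\end{align}
\end{theorem}

Condition \eqref{eq:share} says that equation $i$ keeps a fixed share of the initial loss. It holds for the three reference schemes. It holds for \emph{all} weights when $u^0=0$ and $f_i$ is the only nonzero source.

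\begin{proof}
Write $v=u_i^j$ and $\rho=v'-\delta_iv''$. By Lemma~\ref{lem:speed}, $\norm{v}_{\cH}\le Kj$ and $|r_i^j|\le K_0b$.

\emph{Step 1.} Let $j\le\cE_{c_0/2}(\nu)$. We may assume $\norm{u^j-u^*}_2\le1$, so that $\norm{u^j}_2\le K$. We have
\[
T\rho=b^{-1}r_i^j+TF_i+b^{-1}T(f^0-Hu^j)_i .
\]
For large $\nu$, this gives $|T\rho|\le K_1:=K_0+\norm{F_i}_2+1$. By Corollary~\ref{cor:flux},
\begin{equation}\label{eq:small}
h\norm{\rho}_\infty+\delta_i\norm{v'}_\infty\le K\nu^{-1/3}.
\end{equation}

\emph{Step 2.} Fix an integer $p\ge1$ with $2K_1(2p+1)^{-1/2}\le|\bar F_i|/2$, and let $\phi=x^p$. Integration by parts gives
\[
\int\phi\rho=-\int\phi'v+\delta_i\int\phi'v'-\delta_iv'(1).
\]
By \eqref{eq:T1}, \eqref{eq:T2} and \eqref{eq:small},
\[
\Bigl|\int\phi'v\Bigr|\le|T\phi|\,|T\rho|+K\nu^{-1/3}\le K_1(2p+1)^{-1/2}+K\nu^{-1/3}.
\]
On the other hand, \eqref{eq:asym} gives $\int\phi'u_i^*\to\bar F_i-\int\phi F_i$, and $|\int\phi F_i|\le K_1(2p+1)^{-1/2}$. Thus $|\int\phi'(u_i^*-v)|\ge|\bar F_i|/4$ for large $\nu$. Since $\norm{\phi'}_2\le\sqrt p$, we obtain \eqref{eq:low2} with $\tau_0=\min\bigl(1,|\bar F_i|/(4\sqrt p)\bigr)$.

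\emph{Step 3.} Now let $j$ be any index with $\norm{v-u_i^*}_\infty<|\bar F_i|/4$. By \eqref{eq:asym}, $u_i^*(1-\delta_i)\to(1-\ee^{-1})\bar F_i$. Hence $|v(1-\delta_i)|\ge|\bar F_i|/4$, while $v(1)=0$. It follows that $\norm{v'}_\infty\ge cb$, although $\norm{v}_\infty\le K$. For every large $k\ge\log\norm{v}_{\cH}$, inequalities \eqref{eq:omega} and \eqref{eq:markov} give $\norm{v'}_\infty\le Kk^{5/2}$. Therefore $\log(Kj)\ge cb^{2/5}$, which proves \eqref{eq:lowinf}.
\end{proof}

The same argument constrains networks of finite width, without any linearization and whatever the optimizer.

\begin{corollary}[\textbf{One hidden layer of finite width}]\label{cor:finite}
Let $i\in C$ with $\bar F_i\ne0$, and let $K_0>0$. There are $c,\tau_0,\nu_0>0$ with the following property. Let $\nu\ge\nu_0$ and let $u\in X^n$ satisfy $|T(\cL u-f)_i|\le K_0b$ and $\norm{u-u^*}_2<\tau_0$. Suppose that
\[
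u_i=g\cdot\Bigl(\alpha_0+\sum_{l\ge1}\alpha_l\tanh(\xi_lx+\beta_l)\Bigr),\qquad|\xi_l|\le R_1,\qquad\sum_{l\ge0}|\alpha_l|\le R_2,
\]
with $R_1,R_2\ge1$. Then $R_1\log^2(R_2\nu)\ge c\,\nu\log\nu$.
\end{corollary}

\begin{proof}
Suppose the contrary, so that $R_1\le\nu$. The function $u_i$ is holomorphic and bounded by $4R_2$ within distance $\pi/(4R_1)$ of $[0,1]$. Cauchy's estimates give $\omega_{k,a}(u_i)\le1$ for $a=1/(8R_1)$ and $k=\lceil K\log(R_2\nu)\rceil\ge\log\nu$. Then $\Lambda\le Kc\,\nu\log\nu$ and $kh/a=\Lambda h/k\le Kc$. For small $c$, Theorem~\ref{thm:samp} gives \eqref{eq:small} for $v=u_i$. Step~2 above then contradicts $\norm{u-u^*}_2<\tau_0$.
\end{proof}

\subsection{The matching upper bound}

We construct a boundary layer inside $\cH$. The first lemma uses a sinc kernel with a Gaussian window, a device from sampling theory \cite{ss}.

\begin{lemma}[\textbf{Analytic functions in the kernel space}]\label{lem:anal}
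Let $k$ be large, $a=k^{-1/2}$ and $\cR=[-a,1+a]+\ii[-a,a]$. Let $\varphi$ be entire and real on the real line, with $\varphi(0)=\varphi(1)=0$ and $|\varphi|\le M$ on $\cR$. There is $v\in\cH$ with
\[
\norm{v}_{\cH}\le M\ee^{Kk},\qquad\norm{v-\varphi}_{\cC^2}\le M\ee^{-3k}.
\]
The constant $K$ and the threshold on $k$ depend only on $L$. In particular, $\cH$ is dense in $X$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\chi_l(x)=\mathbb E\,\sigma'(Y_l(x))>0$. By Gaussian integration by parts, $\sigma(Y_l(x))-\chi_l(x)Y_l(x)$ is orthogonal to every $Y_l(y)$. Hence $\Sigma_{l+1}\succeq\chi_l(x)\chi_l(y)\Sigma_l$ in the order of positive kernels. With $\chi=\prod_{l=2}^L\chi_l$, formula \eqref{eq:ntk} gives
\[
\Theta\succeq(g\chi)(x)(g\chi)(y)\,\vartheta(x,y),\qquad\vartheta(x,y)=\mathbb E\tanh(\xi x+\beta)\tanh(\xi y+\beta),
\]
where $\xi$ and $\beta$ are independent standard Gaussian variables. Thus $\norm{g\chi\psi}_{\cH}\le\norm{\psi}_\vartheta$ for every $\psi$ in the kernel space of $\vartheta$.

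The Gaussian mean of a bounded function is analytic in the variance, and $\Sigma_l(x,x)\ge1$. By induction, $\Sigma_l(x,x)$ and $\chi$ are real analytic. For large $k$, the function $\psi=\varphi/(g\chi)$ is therefore holomorphic on $\cR$. The maximum principle gives $|\psi|\le KM/a$ there.

\emph{Step 2.} Set $\gamma=4k^2$ and define the entire function
\[
\tilde\psi(\zeta)=\int_{-a}^{1+a}\psi(t)\,\frac{\sin(2\gamma a(t-\zeta))}{\pi(t-\zeta)}\,\ee^{-\gamma(t-\zeta)^2}dt .
\]
Its kernel is $(\kappa_+-\kappa_-)(t-\zeta)$, where $\kappa_\pm(s)=\ee^{\pm2\ii\gamma as-\gamma s^2}/(2\pi\ii s)$. Let $\partial_+$ and $\partial_-$ be the upper and lower halves of the boundary of $\cR$, oriented from $-a$ to $1+a$. For $x\in[0,1]$, the residue theorem gives
\[
\tilde\psi(x)-\psi(x)=\int_{\partial_+}\psi(t)\kappa_+(t-x)\,dt-\int_{\partial_-}\psi(t)\kappa_-(t-x)\,dt .
\]
On $\partial_\pm$ we have $t-x=p\pm\ii q$ with $0\le q\le a$, and either $q=a$ or $|p|\ge a$. The exponential in $\kappa_\pm$ has modulus $\ee^{-\gamma(2aq-q^2+p^2)}\le\ee^{-4k}$, and $|t-x|\ge a$. Two derivatives in $x$ cost a fixed power of $k$. Hence $v=g\chi\tilde\psi$ satisfies $\norm{v-\varphi}_{\cC^2}\le M\ee^{-3k}$.

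\emph{Step 3.} Let $d(t)$ be the distance from $t$ to $[-2,2]$. The definition of $\tilde\psi$ gives
\[
|\tilde\psi(t+\ii q)|\le M\ee^{Kk}\ee^{-\gamma d(t)^2}\qquad(|q|\le2a).
\]
Let $\sqrt k\le\xi\le\sqrt k+1$. We integrate $\tilde\psi(\zeta)\,\xi\coth(\xi(\zeta-x))$ around the strip $|\operatorname{Im}\zeta|\le\pi/(2\xi)$, whose half-width is less than $2a$. The only pole is $\zeta=x$, and $\coth$ becomes $\tanh$ on the two edges. This yields
\[
\tilde\psi(x)=\frac\xi\pi\int_{-\infty}^{\infty}\operatorname{Im}\tilde\psi\Bigl(t+\frac{\ii\pi}{2\xi}\Bigr)\tanh(\xi(x-t))\,dt .
\]
Substitute $\beta=-\xi t$, average over $\xi$, and divide by the Gaussian density. We obtain a representation $\tilde\psi(x)=\mathbb E[\alpha(\xi,\beta)\tanh(\xi x+\beta)]$ with
\[
\norm{\tilde\psi}_\vartheta^2\le\mathbb E\alpha^2\le\frac2\pi\int_{\sqrt k}^{\sqrt k+1}\!\!\int_{-\infty}^{\infty}\Bigl|\tilde\psi\Bigl(t+\frac{\ii\pi}{2\xi}\Bigr)\Bigr|^2\ee^{\xi^2(1+t^2)/2}\,\xi\,dt\,d\xi .
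\]
Since $\xi^2(1+t^2)/2\le18k+\gamma d(t)^2$, the right-hand side is at most $M^2\ee^{Kk}$. Density follows by taking for $\varphi$ a fixed polynomial and letting $k\to\infty$.
\end{proof}

The second lemma uses the approximation of monomials of Newman and Rivlin \cite{nr}, in the random walk form of Sachdeva and Vishnoi \cite{sv}.

\begin{lemma}[\textbf{Kernel norm of a layer}]\label{lem:layer}
For small $\delta>0$, there is $v\in\cH$ with $\norm{v-\ell_\delta}_{\cC^2}\le\delta$ and $\norm{v}_{\cH}\le\cE_K(1/\delta)$.
\end{lemma}

\begin{proof}
Set
\[
k=\bigl\lceil(24\,\delta^{-1}\log\delta^{-1})^{2/5}\bigr\rceil,\quad a=k^{-1/2},\quad m=\lceil a/\delta\rceil\le2a/\delta,\quad s(x)=\ee^{(x-1)/(m\delta)} .
\]
Then $s^m=\ee^{(x-1)/\delta}$. Let $\mathsf T_l$ be the Chebyshev polynomials and $V$ the absolute value of a sum of $m$ independent random signs. The three-term recurrence gives $s^m=\mathbb E\,\mathsf T_V(s)$. Put $q(s)=\mathbb E[\mathsf T_V(s)\mathbf 1_{V\le k}]$.

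Hoeffding's inequality gives $\mathbb P(V>k)\le2\ee^{-k^2/(2m)}\le2\delta^6$. By \eqref{eq:markov}, $\norm{\mathsf T_l}_{\cC^2[-1,1]}\le3m^4$ for $l\le m$. Hence
\[
\norm{q\circ s-s^m}_{\cC^2[0,1]}\le Ka^{-2}m^4\delta^6\le K\delta^2 .
\]
On $\cR$ we have $|s|\le\ee$, so $|q(s)|\le(2\ee+1)^k\le7^k$. Replace $s^m$ by $q\circ s$ in the definition of $\ell_\delta$, and subtract the affine interpolant of the two end values. The resulting function $\varphi$ satisfies $\norm{\varphi-\ell_\delta}_{\cC^2}\le K\delta^2$. Lemma~\ref{lem:anal} applies with $M=K7^k$, and $M\ee^{-3k}\le\delta^2$.
\end{proof}

\begin{theorem}[\textbf{The barrier is attained}]\label{thm:upper}
There are $K_2,K_3\ge1$ such that the weighted scheme satisfies
\[
\norm{u^j-u^*}_\infty\to0\quad\text{as }b\to\infty,\qquad\text{for }j=\lceil\cE_{K_2}(b)\rceil,
\]
uniformly in $N\ge K_3b$.
\end{theorem}

\begin{proof}
By \eqref{eq:uhat}, $\hat u$ is the sum of the layer terms and of a fixed element of $X^n$. Let $\tau>0$. Approximate the fixed element within $\tau$ in $\cC^2$ by an element of $\cH^n$, and the layers by Lemma~\ref{lem:layer}. By \eqref{eq:asym}, for large $b$ we obtain $\tilde u\in\cH^n$ with
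\[
\norm{W_b(\cL\tilde u-f)}_2\le K(\tau+b^{-1/2}),\qquad\norm{\tilde u}_{\cH^n}\le\cE_{K'}(b),
\]
where $K$ and $K'\ge1$ do not depend on $\tau$. Take $K_2=3K'$ and apply \eqref{eq:comp} with $\theta=\Phi^*\tilde u$. As $\tau$ is arbitrary, $|W_br^j|\to0$.

Choose $K_3\ge1$ with $c_0K_3^{2/5}>K_2$. Then $\norm{u^j}_{\cH^n}\le Kj\le\cE_{c_0}(N)$ for large $b$. Since $|TW_b\cL u^j|$ is bounded, Corollary~\ref{cor:flux}(i) gives $h\norm{W_b\cL u^j}_\infty\to0$. Also $h\norm{W_bf}_\infty\to0$. By \eqref{eq:T3}, $\norm{W_b\cL(u^j-u^*)}_*\to0$, and Lemma~\ref{lem:stab} concludes.
\end{proof}

Theorems~\ref{thm:lower} and \ref{thm:upper} together give the announced law.

\begin{corollary}[\textbf{Sharp cost}]
Let $\bar F\ne0$, $N\ge K_3b$ and $0<\tau<\tau_0$. Let $j_\tau$ be the first step at which the weighted scheme has error at most $\tau$, in $L^2$ or in $L^\infty$. For large $b$,
\[
c\,(b\log b)^{2/5}\le\log j_\tau\le K\,(b\log b)^{2/5}.
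\]
The lower bound holds for every stable descent satisfying \eqref{eq:share}.
\end{corollary}

\subsection{A fixed test space}

The discrete theorem of \cite{kb} keeps $N$ fixed while $b\to\infty$. In that regime \eqref{eq:low2} covers only a bounded number of steps. A simpler obstruction then holds at every step, because the weighted scheme loses the direction of the flow. We write $u^j(b)$ and $u^*(b)$, and allow $b<0$ in \eqref{eq:sys} and in $W_b$.

\begin{proposition}[\textbf{Loss of the flow direction}]\label{prop:fixed}
For fixed $N$, the weighted scheme satisfies
\[
\liminf_{b\to\infty}\ \inf_{j\ge0}\ \max_{\pm}\ \norm{u^j(\pm b)-u^*(\pm b)}_2\ge|\bar F|/2 .
\]
\end{proposition}

\begin{proof}
Both $A=W_bJ$ and $W_bTf$ are affine in $1/b$, so each has the same limit for $b\to\pm\infty$. The limit of $A$ sends $\theta$ to $(Tz_C',T(Sz)_D)$, where $z=\Phi\theta$. It is onto. Indeed, a vector orthogonal to its range defines a test spline $v$ with
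\[
\int\bigl(v_C\cdot z_C'+v_D\cdot(Sz)_D\bigr)=0
\]
for all $z\in X^n$, by density. The choice $z=(0,v_D)$ gives $v_D=0$. Then $v_C$ is constant, hence zero.

It follows that $\norm{I-\eta AA^*}\le1-c$ for large $|b|$, where $c$ now depends on $N$. The formula
\[
\theta^j=A^*(AA^*)^{-1}\bigl(I-(I-\eta AA^*)^j\bigr)W_bTf
\]
shows that $u^j(b)-u^j(-b)\to0$ uniformly in $j$. By \eqref{eq:asym} and the reflection $x\mapsto1-x$, the $L^2$ limits of $u_C^*(b)$ and $u_C^*(-b)$ are $\int_0^xF_C$ and $-\int_x^1F_C$. They differ by $\bar F_C$.
\end{proof}

\section{The remedies: two wrong plateaus}\label{sec:rem}

\subsection{The plateau theorem}

We finally answer (Q3). Regard the columns of $H_{DC}$ as constant functions, and set
\[
Z=S_{DD}^{-1}H_{DC},\qquad\Gamma=\int Z\tr Z,\qquad\mu=(I+\Gamma)^{-1}\bar F_C,\qquad\Psi=S_{DD}^{-1}(Z\mu).
\]
Since $\ker\Gamma=\ker H_{DC}$, the profile $\Psi$ vanishes if and only if $H_{DC}\bar F_C=0$.

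\begin{theorem}[\textbf{Plateaus}]\label{thm:plateau}
Consider a sequence of triples $(b,N,j)$ with $\nu\to\infty$, $j\to\infty$ and $j\le\cE_{c_0/2}(\nu)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The weighted scheme satisfies $\norm{u^j-u^\natural}_\infty\to0$.
\item The rescaled scheme satisfies $\norm{b^{-1}u_D^j-\Psi}_\infty\to0$. So does the raw scheme if also $j/b^2\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The symmetry of $S_{DD}$ gives
\begin{equation}\label{eq:green}
\int Z\tr S_{DD}\,z=\int H_{CD}\,z\qquad(z\in X^{|D|}).
\end{equation}
In particular $\int H_{CD}\Psi=\Gamma\mu$, so that $U(x)=\int_0^x(F_C-H_{CD}\Psi-\mu)$ vanishes at both ends. We define a candidate $\bar u$ and a limit residual $\bar\rho$ by
\[
\text{(i)}\ \ \bar u=u^\natural,\ \ \bar\rho=(-\bar F_C,0),\qquad\qquad
\text{(ii)}\ \ \bar u=(U,b\Psi),\ \ \bar\rho=(-\mu,Z\mu).
\]
In both cases $W(\cL\bar u-f)\to\bar\rho$ uniformly.

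\emph{Step 1.} Approximate $u^\natural$, or $U$ and $\Psi$, in $\cC^2$ by fixed functions with components in $\cH$. The corresponding approximation of $\bar u$ has a parameter $\theta$ with $\norm{\cD^{-1/2}\theta}=O(1)$ for the weighted and rescaled schemes, and $O(b)$ for the raw scheme. By \eqref{eq:comp},
\begin{equation}\label{eq:limsup}
\limsup|Wr^j|\le\norm{\bar\rho}_2 .
\end{equation}

\emph{Step 2.} Let $z=u^j-\bar u$ and $\rho=W\cL z$. Then
\begin{equation}\label{eq:split}
Wr^j=T\bar\rho+T\rho+o(1),
\end{equation}
so $|T\rho|$ is bounded. Put $\tilde z=z$ in case (i) and $\tilde z=(z_C,z_D/b)$ in case (ii). In both cases, the two bounds of Lemma~\ref{lem:stab} give
\begin{equation}\label{eq:ztilde}
\norm{\tilde z}_\infty\le K\norm{\rho}_* .
\end{equation}
By Lemma~\ref{lem:speed}, $\tilde z$ is the sum of a fixed $\cC^2$ function and of an element of $\cH^n$ of norm at most $Kj$. The operator that maps $\tilde z$ to $\rho$ has bounded constant coefficients. Corollary~\ref{cor:flux}(i) gives $h\norm{\rho}_\infty\to0$. By \eqref{eq:T3} and \eqref{eq:ztilde}, $\tilde z$ is uniformly bounded.

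\emph{Step 3.} For $i\in C$, we have $\rho_i=z_i'-\delta_iz_i''+b^{-1}(Hz)_i$, and the last term is bounded. Corollary~\ref{cor:flux}(ii) gives $\delta_i\norm{z_i'}_\infty\to0$. Hence
\[
\int\rho_C=b^{-1}\int H_{CD}z_D+o(1).
\]
In case (i) this tends to zero. In case (ii), $\rho_D=b^{-1}S_{DD}z_D+o(1)$ uniformly, and \eqref{eq:green} gives $\int Z\tr\rho_D-\int\rho_C\to0$. In both cases $\int\bar\rho\cdot\rho\to0$. By \eqref{eq:T2}, $T\bar\rho\cdot T\rho\to0$ and $|T\bar\rho|\to\norm{\bar\rho}_2$.

\emph{Step 4.} Squaring \eqref{eq:split} now gives $|Wr^j|^2=\norm{\bar\rho}_2^2+|T\rho|^2+o(1)$. By \eqref{eq:limsup}, $|T\rho|\to0$. Then \eqref{eq:T3} and \eqref{eq:ztilde} give $\norm{\tilde z}_\infty\to0$.
\end{proof}

\subsection{Consequences for the remedies}

\begin{corollary}[\textbf{When the weighting succeeds}]\label{cor:dich}
For the weighted scheme, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
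\item For each $\tau>0$ there are $j$ and $\nu_1$ such that $\norm{u^j-u^*}_2\le\tau$ whenever $\min(b,N)\ge\nu_1$.
\item $\bar F=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\bar F=0$, then $u^*\to u^\natural$ by \eqref{eq:asym}, and Theorem~\ref{thm:plateau}(i) gives (a). If $\bar F\ne0$, then \eqref{eq:low2} excludes (a).
\end{proof}

A manufactured solution $u\in X^n$ that does not depend on $b$ has $F=Pu'$, hence $\bar F=0$. A test of this kind cannot reveal the barrier.

As an example, take the fluid, wall and insulation system of \cite{kb}. It has $C=\{1\}$, $H_{DC}=(-\alpha,0)\tr$ with $\alpha>0$, and $H_{23}<0$. Heat the fluid uniformly, so that $f=(b,0,0)\tr$. The exact solution satisfies
\[
u_1^*\to x\ \text{ in }L^2,\qquad u_D^*\to\alpha\,S_{DD}^{-1}(x,0)\tr\ \text{ uniformly}.
\]
The inverse $S_{DD}^{-1}$ preserves nonnegativity, by the maximum principle for cooperative systems. The limit of the diffusive components is thus smooth, nonnegative and nonzero. Here $u^\natural=0$, so on its plateau the weighted scheme returns zero for all three components. On their plateau, the raw and rescaled schemes return
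\[
u_D^j=-\frac{\alpha\,b}{1+\Gamma}\,S_{DD}^{-2}(1,0)\tr+o(b).
\]
This has the wrong sign and is too large by a factor of order $\Pe$. The heat cannot leave through the boundary, and the descent absorbs part of it by making the wall very cold. The block $H_{CD}$ is absent from the screened spectrum of \cite[Theorem~3.1]{kb}, yet it determines the leading term of the trained solution.

\section{Conclusion}

We have measured how far weighting and group-wise rescaling can reduce the cost of an accurate solution, for steady one-dimensional systems and $\tanh$ networks in the tangent kernel regime.

\emph{Mechanism (Q1).} A convective source with nonzero mean requires a diffusive boundary flux of order one. Producing this flux with a bounded scaled residual requires a stretched-exponential kernel norm, and a stable descent increases that norm at most linearly.

\emph{Cost (Q2).} For such a source and $N\ge K_3b$, the logarithm of the number of steps is of order $(\Pe\log\Pe)^{2/5}$. Weights satisfying \eqref{eq:share} and stable group-wise step sizes cannot lower this order, and the selective weighting attains it.

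\emph{Remedies (Q3).} The weighting has a cost bounded in $\Pe$ and $N$ exactly when $\bar F=0$. Otherwise it first learns a solution with the mean deleted. When $H_{DC}\bar F_C\neq0$, the rescaling first learns diffusive components of size $\Pe$.

One range remains open. For $1\ll N\ll b$, we exclude $L^2$ accuracy only up to $\cE_c(N)$ steps, although \eqref{eq:lowinf} still applies. The step counts also do not cover Gauss--Newton or Krylov methods, features or liftings adapted to the layer, or a kernel that evolves. In the last case, Corollary~\ref{cor:finite} shows that an accurate network with one hidden layer, a bounded scaled residual and outer weights polynomial in $\nu$ must develop an inner weight of order at least $\nu/\log\nu$.

\end{document}
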